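\documentclass[11pt]{article}
\usepackage[margin=1truein]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\def\X{\mathbb{X}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cE{\mathcal{E}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\normo}[1]{\lVert #1\rVert_*}
\numberwithin{equation}{section}

\begin{document}
\title{The Number of Irregular Discount Factors for Markov Decision Processes with Random Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discount factor is called irregular for a finite Markov decision process (MDP) if the set of optimal policies changes there. This paper determines how many irregular points can be expected when the transition probabilities are arbitrary and the rewards are independent random variables. For $m$ states, $q$ state-action pairs, and rewards in $[0,1]$ with densities at most $\rho,$ the expected number of irregular points in $(0,\beta]$ is at most $\sqrt{8\rho mq\beta/(1-\beta)}.$ This order is best possible in all four parameters at once, provided that $m$ and $1/(1-\beta)$ are at least logarithmically large. The bound follows from an estimate in terms of the span seminorm of the value function at a single discount factor. For deterministic MDPs, communicating MDPs, and MDPs with Dobrushin coefficient less than $1,$ we obtain bounds on the whole interval $(0,1).$ For turn-based stochastic games the square root disappears, and the exact order is $\rho q/(1-\beta).$
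\end{abstract}

\section{Introduction}

This paper counts the discount factors at which the optimal policies of a finite Markov decision process (MDP) change. Between two consecutive such points, which are called irregular, the MDP does not have to be solved again. Let $V_\alpha$ be the value function and $\normo{\cdot}$ the span seminorm. Feinberg and He proved that $\normo{V_\beta-V_\alpha}\le\frac{\beta-\alpha}{1-\beta}\normo{V_\alpha}$ for $\alpha<\beta,$ and that there are no irregular points at all if $\normo{V_\alpha}=0$ for one $\alpha$ \cite[Theorem 4.3(b) and Corollary 3.14(b)]{FH}. We ask whether the size of $\normo{V_\alpha}$ controls the \emph{number} of irregular points. Rescaling the rewards changes the seminorm but does not move these points, so the question needs a unit of reward. We take the level of noise in the rewards as this unit, and we leave the transition probabilities arbitrary.

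Section~\ref{secp} relates irregular points to jumps of the derivative of the value function. Section~\ref{secu} contains the upper bounds. Suppose that there are $m$ states and $q$ state-action pairs, and that the rewards are independent with densities at most $\rho.$ Theorem~\ref{main} shows that the number $N(\alpha,\beta]$ of irregular points in $(\alpha,\beta]$ satisfies
\[
\E N(\alpha,\beta]\le\sqrt{8\rho mq\,\frac{\beta-\alpha}{1-\beta}\,\E\normo{V_\alpha}}.
\]
Thus the count is governed by the square root of the increment bound of \cite{FH}. For rewards in $[0,1]$ and at most $k$ actions per state, this gives $\E N(0,\beta]=O(m\sqrt{\rho kH}),$ where $H=1/(1-\beta).$ Theorem~\ref{free} covers the whole interval $(0,1).$ At the cost of a logarithmic factor, it replaces $H$ with $m$ for deterministic MDPs, with the diameter for communicating MDPs, and with $1/(1-\gamma)$ for MDPs with Dobrushin coefficient $\gamma<1.$ Section~\ref{secl} contains the lower bounds. Theorem~\ref{lower}(a) shows that the order $m\sqrt{\rho kH}$ is attained, with no logarithmic loss.

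There are two further results. For Gaussian rewards the dependence on the number of actions is only logarithmic (Corollary~\ref{global}(b)). For turn-based stochastic games the exact order is $m\rho kH$ (Theorems~\ref{game} and \ref{lower}(b)). The latter is also the bound that first derivatives give for MDPs. The square root comes from second derivatives and from the presence of a single decision maker.

The partition of discount factors by optimal policies goes back to Blackwell \cite{Bl} and Smallwood \cite{Sm}; see \cite{HDK} for its computation. Counting zeros of rational functions over all policies bounds its size by a quantity exponential in $m.$ Recent work studies the location of the last irregular point, both in the worst case \cite{AGGK} and for deterministic games with random rewards \cite{ACL,LS1,LS2}. Christ and Yannakakis \cite{CY} proved lower bounds for policy iteration on perturbed MDPs. We know of no earlier polynomial bound on the expected number of irregular points, even for deterministic MDPs.

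Several ideas in the proofs come from elsewhere. The thresholds in Lemma~\ref{thr} are those of the isolation lemma \cite{BV,MVV}. Arguments of this kind were applied to MDPs and games in \cite{LWCC,LS1}, and Lemma~\ref{tail} is also of this kind. Lemma~\ref{rice}(b) is a Kac--Rice formula. The Cauchy--Schwarz step in Lemma~\ref{cs} is analogous to the balance between edge lengths and exterior angles in the smoothed analysis of the simplex method \cite{BH,HLZ}. The doubling of oscillations from layer to layer in Theorem~\ref{lower} is in the tradition of Klee--Minty cubes and of the MDPs in \cite{MC}.

\section{Definitions and Preliminary Results}\label{secp}

We follow the notation of \cite{FH}. The state space $\X$ has $m$ elements. At a state $x$ there is a set $A_x$ of $q_x\ge1$ actions, and $q:=\sum_xq_x.$ An action $a\in A_x$ has a reward $r(x,a)$ and a row vector $p_{x,a}$ of transition probabilities. Let $\F$ be the set of \textbf{deterministic policies}, that is, of mappings $\phi$ with $\phi(x)\in A_x.$ A policy $\phi\in\F$ has a transition matrix $P(\phi),$ a reward vector $r(\phi),$ and, for a discount factor $\theta\in[0,1),$ the \textbf{objective function} $v_\theta^\phi:=[I-\theta P(\phi)]^{-1}r(\phi).$ The \textbf{value function} $V_\theta:=\max_{\phi\in\F}v_\theta^\phi$ is the unique solution of
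\begin{equation}\label{oe}
V_\theta(x)=\max_{a\in A_x}\left\{r(x,a)+\theta p_{x,a}V_\theta\right\},\qquad x\in\X,
\end{equation}
and no history-dependent policy earns more \cite[Chapter 6]{Put}. Let $A_x(\theta)$ be the set of maximizers in \eqref{oe}. The set $D(\theta)$ of optimal deterministic policies consists of all $\phi$ with $\phi(x)\in A_x(\theta)$ for every $x.$ A point $\theta\in(0,1)$ is \textbf{regular} if $D(\cdot)$ is constant in a neighborhood of $\theta,$ and \textbf{irregular} otherwise. For an interval $\mathcal I\subset(0,1),$ let $N(\mathcal I)$ be the number of irregular points in $\mathcal I.$ We abbreviate $N((\alpha,\beta])$ to $N(\alpha,\beta],$ and similarly for open intervals.

For $\mathbf u\in\R^m,$ let $\norm{\mathbf u}:=\max_x\abs{\mathbf u(x)}$ and $\normo{\mathbf u}:=\max_x\mathbf u(x)-\min_x\mathbf u(x).$ The \textbf{Dobrushin coefficient} of the MDP is $\gamma:=1-\min\sum_z\min\{p_{x,a}(z),p_{y,b}(z)\},$ where the first minimum is over all state-action pairs $(x,a)$ and $(y,b).$ Let $Q_\theta(\phi):=P(\phi)[I-\theta P(\phi)]^{-1},$ so that $(1-\theta)Q_\theta(\phi)$ is a stochastic matrix. Primes denote derivatives in the discount factor. The following lemma collects the known facts that we use.

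\begin{lem}\label{known}
\begin{enumerate}[(a)]
\item \textnormal{(\cite[Lemma 2.1(a)]{FH})} There are finitely many irregular points, and $V_\theta$ is continuous and piecewise rational in $\theta.$
\item \textnormal{(\cite[Lemma 3.1]{FH})} $\frac{d^n}{d\theta^n}v_\theta^\phi=n!\,Q_\theta^n(\phi)v_\theta^\phi$ for all $\phi\in\F$ and $n\ge0.$
\item \textnormal{(\cite[Theorem 3.10(a)]{FH})} The functions $(1-\theta)\norm{V_\theta}$ and $(1-\gamma\theta)\normo{V_\theta}$ are non-increasing on $[0,1).$
\end{enumerate}
\end{lem}

For $\theta\in(0,1),$ let the \textbf{jump} $J_x(\theta)$ be the right derivative of $V_\theta(x)$ minus its left derivative. It vanishes at regular points. It is nonnegative because $V_\theta(x)$ is a maximum of finitely many smooth functions. The following lemma bounds the sum of the jumps.

\begin{lem}\label{jumps}
Let $x\in\X$ and $0\le\alpha<\beta<1.$ Then $\sum_{\theta\in(\alpha,\beta]}J_x(\theta)\le\frac{1-\alpha}{(1-\beta)^2}\normo{V_\alpha}.$
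\end{lem}
\begin{proof}
Adding a constant $c$ to all rewards adds $c/(1-\theta)$ to all entries of $V_\theta$ and changes neither side of the inequality. So we may assume $\norm{V_\alpha}=\normo{V_\alpha}/2.$ Let $K:=(1-\alpha)\norm{V_\alpha}.$ By Lemma~\ref{known}(b,c), at each regular point $\theta>\alpha,$
\[
\abs{V'_\theta(x)}\le\frac{K}{(1-\theta)^2},\qquad\abs{V''_\theta(x)}\le\frac{2K}{(1-\theta)^3}.
\]
Let $F(\theta)$ be the sum of $K(1-\theta)^{-2}$ and the right derivative of $V_\theta(x).$ On $[\alpha,1)$ the function $F$ satisfies $0\le F(\theta)\le2K(1-\theta)^{-2},$ is non-decreasing between irregular points, and has the jumps $J_x(\theta).$ Hence the sum of its jumps on $(\alpha,\beta]$ is at most $F(\beta)-F(\alpha)\le2K(1-\beta)^{-2}.$
\end{proof}

Let $q_x\ge2$ and $b\in A_x.$ The \textbf{reduced MDP} is obtained by deleting $b$ from $A_x.$ Denote its value function by $V_\theta^{x,b},$ and define the \textbf{threshold}
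\[
\tau_{x,b}(\theta):=V_\theta^{x,b}(x)-\theta p_{x,b}V_\theta^{x,b}.
\]
The threshold is continuous and piecewise rational in $\theta,$ and it does not depend on $r(x,b).$ We call $\theta\in(0,1)$ an \textbf{entry point} of $(x,b)$ if $\theta$ is regular for the reduced MDP, $\tau_{x,b}(\theta)=r(x,b),$ and $\tau'_{x,b}(\theta)<0.$ Let $\cE_{x,b}$ be the set of these points, and let $\cE_x:=\bigcup_b\cE_{x,b}.$ If $q_x=1,$ we set $\cE_x:=\emptyset.$ The following lemma gives the basic properties of thresholds.

\begin{lem}\label{thr}
Let $q_x\ge2$ and $b\in A_x.$
\begin{enumerate}[(a)]
\item If $r(x,b)\le\tau_{x,b}(\theta),$ then $V_\theta=V_\theta^{x,b},$ and $b\in A_x(\theta)$ iff $r(x,b)=\tau_{x,b}(\theta).$ If $r(x,b)>\tau_{x,b}(\theta),$ then $A_x(\theta)=\{b\}.$
\item If $\theta$ is regular for the reduced MDP and $\phi$ is optimal for it at $\theta,$ then
\[
\tau'_{x,b}(\theta)=\left(p_{x,\phi(x)}-p_{x,b}\right)[I-\theta P(\phi)]^{-1}V_\theta^{x,b}.
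\]
\item The sets $\cE_{x,a},$ $a\in A_x,$ are disjoint, and $\abs{\tau'_{x,b}(\theta)}\le J_x(\theta)$ for all $\theta\in\cE_{x,b}.$
\end{enumerate}
\end{lem}
\begin{proof}
Let us prove (a). If $r(x,b)\le\tau_{x,b}(\theta),$ then $V_\theta^{x,b}$ solves \eqref{oe}, which gives the first statement. If $A_x(\theta)$ contains an action other than $b,$ then $V_\theta$ solves the optimality equation of the reduced MDP. In this case $V_\theta=V_\theta^{x,b},$ and \eqref{oe} implies $r(x,b)\le\tau_{x,b}(\theta).$ This gives the second statement.

Let us prove (b). For $t$ near $\theta$ we have $V_t^{x,b}=v_t^\phi,$ and therefore $\tau_{x,b}(t)=r(x,\phi(x))+(p_{x,\phi(x)}-p_{x,b})\,tv_t^\phi.$ By Lemma~\ref{known}(b), $(tv_t^\phi)'=[I+tQ_t(\phi)]v_t^\phi=[I-tP(\phi)]^{-1}v_t^\phi.$

Let us prove (c). Let $\theta\in\cE_{x,b}.$ By (a), $A_x(t)=\{b\}$ immediately to the right of $\theta,$ so $\theta$ determines $b.$ Also by (a), $V_t=V_t^{x,b}$ at $\theta$ and immediately to the left of $\theta.$ Since $V_t\ge V_t^{x,b}$ for all $t,$
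\[
V_t(x)\ge r(x,b)+tp_{x,b}V_t^{x,b}=V_t^{x,b}(x)+r(x,b)-\tau_{x,b}(t),
\]
with equality at $t=\theta.$ Thus the left derivative of $V_t(x)$ at $\theta$ is $(V_\theta^{x,b})'(x),$ and the right derivative is at least $(V_\theta^{x,b})'(x)-\tau'_{x,b}(\theta).$
\end{proof}

From now on the rewards $r(x,a)$ are independent random variables with densities $f_{x,a}.$ They are drawn once and are known to the decision maker. The symbols $\P$ and $\E$ refer to this draw. The sets of irregular points and entry points are semialgebraic in $(r,\theta),$ so all counts below are measurable. The following lemma reduces our problem to counting entry points.

\begin{lem}\label{rice}
\begin{enumerate}[(a)]
\item Almost surely, each irregular point belongs to $\cE_x$ for some $x\in\X.$
\item Let $q_x\ge2$ and $b\in A_x.$ Let $g\ge0$ be a measurable function of $\theta$ and of the rewards other than $r(x,b).$ Then
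\[
\E\sum_{\theta\in\cE_{x,b}}g(\theta)=\E\int_0^1g(\theta)\,f_{x,b}(\tau_{x,b}(\theta))\max\{-\tau'_{x,b}(\theta),0\}\,d\theta.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Fix the rewards other than $r(x,b).$ Finitely many points, including the irregular points of the reduced MDP, divide $(0,1)$ into open intervals on each of which $\tau_{x,b}$ either is constant or has a nonvanishing derivative. On each interval where $\tau'_{x,b}<0,$ make the substitution $r(x,b)=\tau_{x,b}(\theta)$ in the integral over $r(x,b).$ Summing over these intervals and averaging over the other rewards proves (b).

Almost surely, $r(x,b)$ avoids the finitely many values that $\tau_{x,b}$ takes at the division points and on the intervals of constancy. Assume that this holds for all pairs $(x,b).$ Let $\theta$ be irregular, and choose $x$ such that $A_x(\cdot)$ is not constant near $\theta.$ Then $q_x\ge2.$ By Lemma~\ref{thr}(a) and continuity, no $b\in A_x$ satisfies $r(x,b)>\tau_{x,b}(\theta).$ By Lemma~\ref{known}(a), some $b$ belongs to $A_x(t)$ for all $t$ immediately to the right of $\theta,$ and $r(x,b)\ge\tau_{x,b}(t)$ for these $t.$ Hence $r(x,b)=\tau_{x,b}(\theta).$ By our assumption, $\theta$ is not a division point and $\tau'_{x,b}(\theta)\ne0.$ Therefore $\tau'_{x,b}(\theta)<0,$ which proves (a).
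\end{proof}

Our upper bounds assume that there are constants $\rho,\lambda\ge0$ such that
\begin{equation}\label{dens}
f_{x,a}(t)\le\rho+\lambda\,\P\{r(x,a)>t\}\qquad\text{for all }x\in\X,\ a\in A_x,\ t\in\R.
\end{equation}
We call the rewards \textbf{$\rho$-diffuse} if they are independent, take values in $[0,1],$ and have densities at most $\rho.$ In this case $\rho\ge1,$ and \eqref{dens} holds with $\lambda=0.$

The following lemma is the main tool. A threshold that crosses a reward quickly produces a large jump, while slow crossings are unlikely.

\begin{lem}\label{cs}
Let \eqref{dens} hold, let $0\le\alpha<\beta<1,$ and let $\omega$ be a positive continuous function on $[\alpha,\beta].$ Then
\[
\left(\E N(\alpha,\beta]\right)^2\le m(\rho q+\lambda m)\left(\int_\alpha^\beta\frac{d\theta}{\omega(\theta)}\right)\max_{x\in\X}\E\sum_{\theta\in(\alpha,\beta]}\omega(\theta)J_x(\theta).
\]
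\end{lem}
\begin{proof}
Fix $x$ with $q_x\ge2.$ For each $\theta,$ the events $\{r(x,b)>\tau_{x,b}(\theta)\},$ $b\in A_x,$ are disjoint by Lemma~\ref{thr}(a). Since $\tau_{x,b}(\theta)$ is independent of $r(x,b),$ condition \eqref{dens} gives
\begin{equation}\label{tie}
\sum_{b\in A_x}\E f_{x,b}(\tau_{x,b}(\theta))\le\rho q_x+\lambda\sum_{b\in A_x}\P\{r(x,b)>\tau_{x,b}(\theta)\}\le\rho q_x+\lambda.
\end{equation}
Let $S_x:=\cE_x\cap(\alpha,\beta],$ and let $s(\theta):=\abs{\tau'_{x,b}(\theta)}$ for $\theta\in\cE_{x,b}.$ Apply Lemma~\ref{rice}(b) with $g=1/(\omega\abs{\tau'_{x,b}})$ on the part of $(\alpha,\beta]$ where $\tau'_{x,b}<0,$ and with $g=0$ elsewhere. Summing over $b$ and using \eqref{tie}, we obtain
\[
\E\sum_{\theta\in S_x}\frac1{\omega(\theta)s(\theta)}\le(\rho q_x+\lambda)\int_\alpha^\beta\frac{d\theta}{\omega(\theta)}.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{thr}(c),
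\begin{align*}
\left(\E\abs{S_x}\right)^2&\le\left(\E\sum_{\theta\in S_x}\frac1{\omega(\theta)s(\theta)}\right)\left(\E\sum_{\theta\in S_x}\omega(\theta)s(\theta)\right)\\
&\le(\rho q_x+\lambda)\left(\int_\alpha^\beta\frac{d\theta}{\omega(\theta)}\right)\E\sum_{\theta\in(\alpha,\beta]}\omega(\theta)J_x(\theta).
\end{align*}
By Lemma~\ref{rice}(a), $(\E N(\alpha,\beta])^2\le(\sum_x\E\abs{S_x})^2\le m\sum_x(\E\abs{S_x})^2,$ and the lemma follows.
\end{proof}

\section{Estimation of the Number of Irregular Points}\label{secu}

The following theorem bounds the expected number of irregular points in an interval by the seminorm of the value function at its left endpoint.

\begin{thm}\label{main}
Let \eqref{dens} hold, and let $0\le\alpha<\beta<1.$ Then, for arbitrary transition probabilities,
\[
\E N(\alpha,\beta]\le\sqrt{8m(\rho q+\lambda m)\,\frac{\beta-\alpha}{1-\beta}\,\E\normo{V_\alpha}}.
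\]
\end{thm}
\begin{proof}
We apply Lemma~\ref{cs} with $\omega(\theta)=(1-\theta)^{3/2}.$ Write $\omega(\theta)=(1-\beta)^{3/2}+\frac32\int_\theta^\beta(1-t)^{1/2}dt.$ By Lemma~\ref{jumps},
\begin{align}
\sum_{\theta\in(\alpha,\beta]}\omega(\theta)J_x(\theta)&=(1-\beta)^{3/2}\sum_{\theta\in(\alpha,\beta]}J_x(\theta)+\frac32\int_\alpha^\beta(1-t)^{1/2}\sum_{\theta\in(\alpha,t]}J_x(\theta)\,dt\nonumber\\
&\le(1-\alpha)\normo{V_\alpha}\left[\frac1{\sqrt{1-\beta}}+\frac32\int_\alpha^\beta\frac{dt}{(1-t)^{3/2}}\right]\le\frac{4(1-\alpha)}{\sqrt{1-\beta}}\normo{V_\alpha}.\label{m1}
\end{align}
Since $1-\sqrt z\le1-z$ for $z\in[0,1],$
\begin{equation}\label{m2}
\int_\alpha^\beta\frac{d\theta}{\omega(\theta)}=\frac2{\sqrt{1-\beta}}\left(1-\sqrt{\frac{1-\beta}{1-\alpha}}\right)\le\frac2{\sqrt{1-\beta}}\cdot\frac{\beta-\alpha}{1-\alpha}.
\end{equation}
Substituting \eqref{m1} and \eqref{m2} into Lemma~\ref{cs} completes the proof.
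\end{proof}

The following corollary treats bounded rewards and Gaussian perturbations of fixed rewards.

\begin{cor}\label{global}
Let $\beta\in(0,1).$
\begin{enumerate}[(a)]
\item If the rewards are $\rho$-diffuse, then $\E N(0,\beta]\le\sqrt{8\rho mq\beta/(1-\beta)}.$
\item If the rewards are independent and normal, with means in $[0,1]$ and variance $\sigma^2>0,$ then
\[
\E N(0,\beta]\le m\sqrt{\frac{8\beta}{1-\beta}\left(2+\sqrt{2\ln q}\right)\left(\frac1\sigma+2\sqrt{2\ln q}\right)}.
\]
\end{enumerate}
\end{cor}
\begin{proof}
We use Theorem~\ref{main} with $\alpha=0.$ Since $V_0(x)=\max_ar(x,a),$ the seminorm $\normo{V_0}$ is at most the largest reward minus the smallest reward. This proves (a). In case (b) it gives $\E\normo{V_0}\le1+2\sigma\sqrt{2\ln q}.$ The standard normal density $\varphi$ and tail $\overline\Phi$ satisfy the Mills ratio bound $\varphi(z)\le(1+\max\{z,0\})\overline\Phi(z).$ Also, $\varphi(z)\le1/q$ for $z\ge\sqrt{2\ln q}.$ So \eqref{dens} holds with $\rho=1/(\sigma q)$ and $\lambda=(1+\sqrt{2\ln q})/\sigma,$ which proves (b).
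\end{proof}

We next remove the dependence on $\beta$ for several classes of MDPs. Let $L\ge1.$ We say that the transition probabilities have \textbf{range at most $L$} if, for all rewards with values in $[0,1]$ and all $\theta\in[0,1),$
\[
\abs{V_\theta(x)-V_\theta(y)}\le L\quad\text{whenever $y$ is reachable from $x$ under some }\phi\in D(\theta).
\]
For a communicating MDP with $m\ge2,$ the \textbf{diameter} is the maximum, over $x\ne y,$ of the least expected time needed to reach $y$ from $x.$ The following lemma is elementary.

\begin{lem}\label{classes}
The transition probabilities have range at most $L$ in each of the following cases: (a) $\gamma<1$ and $L=1/(1-\gamma);$ (b) the MDP is communicating, and $L$ is its diameter; (c) all transitions are deterministic, and $L=m.$
\end{lem}
\begin{proof}
See Appendix~\ref{ap}.
\end{proof}

The following lemma shows that, when the range is bounded, few irregular points lie very close to $1.$

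\begin{lem}\label{tail}
Let the rewards be $\rho$-diffuse, let the range be at most $L,$ and let $\beta\in[\frac12,1).$ Then $\E N(\beta,1)\le8\rho^{3/2}q^2L\sqrt{1-\beta}.$
\end{lem}
\begin{proof}
Fix a pair $(x,b)$ with $q_x\ge2$ and a point $\theta\in(\beta,1).$ Let $\eta:=1-\theta,$ $\tau:=\tau_{x,b},$ and $U:=V_\theta^{x,b}.$ Let $\Omega$ be the event that $\theta$ is regular for the reduced MDP and $0\le\tau(\theta)\le1.$ We claim that
\begin{equation}\label{claim}
\E\left[\abs{\tau'(\theta)}\mathbf 1_\Omega\right]\le4qL\sqrt{\rho/\eta}.
\end{equation}
Since $f_{x,b}\le\rho\mathbf 1_{[0,1]},$ Lemma~\ref{rice} and \eqref{claim} give $\E N(\beta,1)\le q\rho\int_\beta^14qL\sqrt{\rho/(1-\theta)}\,d\theta,$ which is the required bound.

Let us prove \eqref{claim}. On $\Omega,$ let $\phi$ be the first policy, in some fixed order, that is optimal for the reduced MDP at $\theta.$ Consider two policies starting at $x.$ The first is $\phi.$ The second uses $b$ at time $0$ and follows $\phi$ afterwards. Let $\mu$ and $\nu$ be their normalized occupation measures: the mass of a state-action pair is the sum over $t\ge0$ of $\eta\theta^t$ times the probability that this pair occurs at time $t.$ Both are probability vectors in $\R^q.$ Their marginals $\bar\mu$ and $\bar\nu$ on $\X$ satisfy
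\[
\bar\mu-\bar\nu=\eta\theta\left(p_{x,\phi(x)}-p_{x,b}\right)[I-\theta P(\phi)]^{-1}.
\]
By Lemma~\ref{thr}(b), $\tau'(\theta)=(\bar\mu-\bar\nu)U/(\eta\theta).$

Suppose that $r(x,b)$ is replaced with $\tau(\theta)\in[0,1].$ By Lemma~\ref{thr}(a), the value function at $\theta$ is then $U,$ and both $\phi$ and the policy obtained from $\phi$ by switching to $b$ at $x$ are optimal. Every state $y$ charged by $\bar\mu$ or $\bar\nu$ is reachable from $x$ under one of these two policies, as one sees from the part of a path to $y$ after its last visit to $x.$ Hence $\abs{U(y)-U(x)}\le L$ for all such $y.$ Since $\theta\ge\frac12,$
\begin{equation}\label{t1}
\abs{\tau'(\theta)}\le\frac{2L}{\eta}\sum_j\abs{\mu_j-\nu_j}\qquad\text{on }\Omega,
\end{equation}
where $j$ runs over all state-action pairs.

For $\mathbf s\in\R^q,$ let $w(\mathbf s)$ be the value of $\eta V_\theta(x)$ when the reward vector is $\mathbf s.$ As a maximum of linear forms given by probability vectors, $w$ is convex, and its slopes in each coordinate lie in $[0,1].$ Moreover, $w(\mathbf s)\ge\max\{\mu\cdot\mathbf s,\nu\cdot\mathbf s\}$ for all $\mathbf s.$ Let $\hat r$ be the random reward vector with $r(x,b)$ replaced with $0.$ On $\Omega,$ Lemma~\ref{thr}(a) gives
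\[
\mu\cdot\hat r=w(\hat r),\qquad\nu\cdot\hat r=w(\hat r)-\eta\tau(\theta)\ge w(\hat r)-\eta.
\]
Let $h:=\sqrt{\eta/\rho},$ and let $\mathbf e_j$ be the $j$-th unit vector. Bounding one of the two numbers $w(\hat r\pm h\mathbf e_j)$ from below with $\mu$ and the other with $\nu,$ we obtain
\begin{equation}\label{t2}
h\abs{\mu_j-\nu_j}\le\left[w(\hat r+h\mathbf e_j)-2w(\hat r)+w(\hat r-h\mathbf e_j)\right]+\eta\qquad\text{on }\Omega.
\end{equation}
The expression in brackets is nonnegative everywhere. Its Lebesgue integral over $\hat r_j\in\R$ equals $h^2$ times the total increase of the slope of $w$ in this coordinate, so the integral is at most $h^2.$ Thus, for $j\ne(x,b),$ the expression in brackets has expectation at most $\rho h^2,$ and \eqref{t2} gives
\[
\E\left[\abs{\mu_j-\nu_j}\mathbf 1_\Omega\right]\le\rho h+\eta/h=2\sqrt{\rho\eta}.
\]
For $j=(x,b)$ the same bound holds because $\abs{\mu_j-\nu_j}=\eta.$ Summing over $j$ and using \eqref{t1} proves \eqref{claim}.
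\end{proof}

The following theorem bounds the expected total number of irregular points.

\begin{thm}\label{free}
Let the rewards be $\rho$-diffuse, and let the range be at most $L.$ Then
\[
\E N(0,1)\le\left(12+5\ln(\rho q)\right)\sqrt{\rho mqL}.
\]
In particular, $\E N(0,1)\le(12+5\ln(\rho q))\,m\sqrt{\rho q}$ for every MDP with deterministic transitions.
\end{thm}
\begin{proof}
We may assume $q\ge2.$ Let $\alpha:=1-1/L$ and $\beta:=1-1/(\rho^2q^3L).$ By Corollary~\ref{global}(a) and Lemma~\ref{tail},
\begin{equation}\label{f1}
\E N(0,\alpha]\le\sqrt{8\rho mqL},\qquad\E N(\beta,1)\le8\sqrt{\rho qL}.
\end{equation}
It remains to consider $(\alpha,\beta].$ Let $W_\theta:=(1-\theta)V_\theta.$ If $\theta$ is regular and $\phi\in D(\theta),$ then Lemma~\ref{known}(b) gives
\[
W'_\theta=(1-\theta)Q_\theta(\phi)V_\theta-V_\theta,\qquad W''_\theta=2Q_\theta(\phi)W'_\theta.
\]
Row $x$ of $(1-\theta)Q_\theta(\phi)$ is a probability distribution on the states reachable from $x$ under $\phi.$ Hence $\norm{W'_\theta}\le L$ and $\norm{W''_\theta}\le2L/(1-\theta).$ The jumps of $W'_\theta(x)$ are $(1-\theta)J_x(\theta).$ Therefore, with $\ell:=\int_\alpha^\beta\frac{d\theta}{1-\theta}=\ln(\rho^2q^3),$
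\[
\sum_{\theta\in(\alpha,\beta]}(1-\theta)J_x(\theta)\le2L+2L\ell.
\]
Lemma~\ref{cs} with $\omega(\theta)=1-\theta$ now gives
\begin{equation}\label{f2}
\E N(\alpha,\beta]\le\sqrt{2\rho mqL\,\ell(\ell+1)}\le\left(\tfrac12+3\ln(\rho q)\right)\sqrt{2\rho mqL}.
\end{equation}
Adding the three bounds in \eqref{f1} and \eqref{f2} proves the first statement. The second follows from Lemma~\ref{classes}(c).
\end{proof}

\section{Lower Bounds and Comparison with Stochastic Games}\label{secl}

In this section we show that Corollary~\ref{global}(a) is sharp and that it fails for two players. A \textbf{turn-based stochastic game} has the same data as an MDP, but some states belong to a minimizer, and at these states the maximum in \eqref{oe} is replaced with a minimum. The resulting equation has a unique solution $V_\theta$ \cite{Sh}. The sets $A_x(\theta)$ and $D(\theta)$ and the irregular points are defined from this equation as before. The following theorem uses only first derivatives.

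\begin{thm}\label{game}
For a turn-based stochastic game with $\rho$-diffuse rewards, $\E N(0,\beta]\le\rho q\beta/(1-\beta)$ for all $\beta\in(0,1).$
\end{thm}
\begin{proof}
The function $V_\theta$ is continuous by the contraction principle, and $V_\theta=v_\theta^\phi$ for $\phi\in D(\theta).$ Whether $\phi\in D(\theta)$ is determined by the signs of finitely many rational functions of $\theta.$ So Lemma~\ref{known}(a) holds for games. The proofs of Lemma~\ref{thr}(a,b) and Lemma~\ref{rice} use only this fact, Lemma~\ref{known}(b), and uniqueness of the solution. They apply to games if, at the minimizer's states, the inequalities between $r(x,b)$ and $\tau_{x,b}$ and the sign of $\tau'_{x,b}$ are reversed. The entries of $[I-\theta P(\phi)]^{-1}V_\theta^{x,b}$ lie in $[0,(1-\theta)^{-2}],$ and therefore $\abs{\tau'_{x,b}(\theta)}\le(1-\theta)^{-2}.$ Thus $\E N(0,\beta]\le q\rho\int_0^\beta(1-\theta)^{-2}d\theta.$
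\end{proof}

With at most $k$ actions per state and $M:=\rho k/(1-\beta),$ the upper bounds for MDPs and for games are at most $m\sqrt{8M}$ and $mM,$ respectively. The following theorem matches both up to a constant factor. We have not tried to optimize the constants.

\begin{thm}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $m$ and $k\ge2$ be integers, let $\rho\ge1$ and $\beta\in(0,1),$ and put $H:=1/(1-\beta)$ and $M:=\rho kH.$ Suppose that $M\ge2^{19}$ and $\min\{m,H\}\ge40\log_2M.$
\begin{enumerate}[(a)]
\item There is an MDP with $m$ states, at most $k$ actions per state, and $\rho$-diffuse rewards, such that $\E N(0,\beta)\ge cm\sqrt M.$
\item If $\rho\ge2,$ there is a turn-based stochastic game with the same parameters such that $\E N(0,\beta)\ge cmM.$
\end{enumerate}
\end{thm}
\begin{proof}
Let $B:=4$ in case (a) and $B:=2$ in case (b). We build $n$ layers of states. Each layer doubles the number of oscillations of a difference of two values and divides their amplitude by about $B.$ We stop just before the amplitude falls to the level of the noise.

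Let $n\ge0$ be the largest integer with $B^n\le2^{-19}M,$ and let $\alpha:=1-20/H.$ The assumptions imply $2n+4\le m/2,$ $\beta>\alpha\ge3/4,$ and $\alpha^n\ge1-20n/H\ge1/2.$ Let $a_0:=1/4,$ and for $i=1,\ldots,n$ let
\[
t_i:=\frac18\left(\frac34\right)^{n-i},\qquad\epsilon_i:=\frac{a_{i-1}}{B+a_{i-1}},\qquad a_i:=\alpha\epsilon_i(1-t_i).
\]
Then $\epsilon_i=(1-\epsilon_i)a_{i-1}/B$ and $a_i\le\epsilon_i\le B^{-i}/4.$ So $\sum_i\epsilon_i\le1/4.$ Also $\sum_it_i\le1/2,$ and therefore
\begin{equation}\label{amp}
a_i=\frac{\alpha^i}{4B^i}\prod_{j=1}^i(1-\epsilon_j)(1-t_j)\ge\frac1{32B^i},\qquad i=0,\ldots,n.
\end{equation}

Let us describe the model. A \emph{group} is a set of $\lfloor k/2\rfloor$ actions at one state with the same transition probabilities. The rewards in a group are uniform on $[0,1/\rho]$ at a maximizer's state and uniform on $[1/\rho,2/\rho]$ at a minimizer's state. The \emph{deficit} of a group is the distance from $1/\rho$ to the reward in the group that is best for the owner of the state. Its expectation is $1/(\rho(\lfloor k/2\rfloor+1))\le2/(\rho k).$ The states are listed below. They belong to the maximizer unless stated otherwise.
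\begin{itemize}
\item The states $o^+,o^-,y_0,z_0$ have one action each, with rewards $R_+,R_-,R_y,R_z$ uniform on $[0,1].$ The states $o^+$ and $o^-$ are absorbing. With probability $4/H,$ the state $y_0$ moves to $o^+$ and the state $z_0$ moves to $o^-.$ Otherwise they stay in place.
\item For $i=1,\ldots,n,$ the state $y_i$ has two groups. Both move to $o^-$ with probability $\epsilon_i.$ Otherwise the first moves to $y_{i-1},$ and the second moves to $z_{i-1}.$
\item For $i=1,\ldots,n,$ every action at the state $z_i$ moves to $o^+$ with probability $\epsilon_i.$ In case (a), $z_i$ has one group, which otherwise moves to $y_{i-1}$ or $z_{i-1}$ with equal probabilities. In case (b), $z_i$ belongs to the minimizer and has two groups, which otherwise move to $y_{i-1}$ and to $z_{i-1},$ respectively.
\item Each of the remaining $m-2n-4\ge m/2$ states has two groups. The first moves to $y_n,$ and the second moves to $z_n.$
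\end{itemize}

Let $\Omega_0$ be the event that $R_+-R_-\ge1/2$ and $R_z-R_y\ge1/2.$ It has probability $1/64.$ On $\Omega_0,$ for $\theta\in[\alpha,\beta],$ define
\[
\Delta_\theta:=V_\theta(o^+)-V_\theta(o^-)=\frac{R_+-R_-}{1-\theta}\ge\frac H{40},\qquad d_i(\theta):=\frac{V_\theta(y_i)-V_\theta(z_i)}{\Delta_\theta}.
\]
The functions $d_i$ are continuous, and
\[
d_0(\theta)=1-\frac{1-\theta}{1-\theta+4\theta/H}\left(1+\frac{R_z-R_y}{R_+-R_-}\right).
\]
The expression in parentheses lies in $[3/2,3].$ The fraction in front of it equals $5/(5+\alpha)\ge5/6$ at $\theta=\alpha$ and $1/(1+4\beta)\le1/4$ at $\theta=\beta.$ Hence
\begin{equation}\label{base}
d_0(\alpha)\le-a_0,\qquad d_0(\beta)\ge a_0.
\end{equation}

Let $\zeta_i$ be the sum of the deficits of the groups at $y_i$ and $z_i,$ so that $\E\zeta_i\le8/(\rho k).$ The maximum of two numbers exceeds their average by half of their distance, and it exceeds their minimum by the whole distance. Therefore, in both cases, the optimality equations at $y_i$ and $z_i$ give
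\begin{equation}\label{fold}
\abs*{d_i(\theta)-\theta\left[\frac{2(1-\epsilon_i)}B\abs{d_{i-1}(\theta)}-\epsilon_i\right]}\le\frac{\zeta_i}{\Delta_\theta}\le\frac{40\zeta_i}H.
\end{equation}
Let $\Omega_1$ be the event that $40\zeta_i/H\le t_ia_i$ for all $i=1,\ldots,n.$ It is independent of $\Omega_0.$ By Markov's inequality and \eqref{amp},
\[
1-\P(\Omega_1)\le\sum_{i=1}^n\frac{320}{Mt_ia_i}\le\frac{320\cdot8\cdot32\,B^n}M\sum_{j=0}^\infty\left(\frac4{3B}\right)^j\le\frac{2^{18}B^n}M\le\frac12.
\]

We claim that on $\Omega_0\cap\Omega_1,$ for each $i=0,\ldots,n,$ there is an increasing sequence of $2^i+1$ points of $[\alpha,\beta]$ along which $d_i$ alternates in sign and $\abs{d_i}\ge a_i.$ For $i=0$ this is \eqref{base}. Suppose that it holds for $i-1.$ The right-hand side of \eqref{fold} is at most $t_ia_i\le t_i\alpha\epsilon_i,$ and $2(1-\epsilon_i)a_{i-1}/B=2\epsilon_i.$ So at each of the $2^{i-1}+1$ old points,
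\[
d_i(\theta)\ge\alpha\epsilon_i-t_i\alpha\epsilon_i=a_i.
\]
Between each two consecutive old points there is a zero of $d_{i-1}.$ At this zero, \eqref{fold} gives $d_i(\theta)\le-\alpha\epsilon_i+t_i\alpha\epsilon_i=-a_i.$ Inserting these $2^{i-1}$ zeros proves the claim.

At the $2^n+1$ points obtained for $i=n,$ formula \eqref{amp} and the choice of $n$ give
\[
\abs{\theta\Delta_\theta d_n(\theta)}\ge\frac12\cdot\frac H{40}\cdot\frac1{32B^n}>\frac{200}{\rho k}.
\]
Let $x$ be one of the remaining states, and let $\xi_x$ be the deficit of its first group minus the deficit of its second group. In \eqref{oe} at $x,$ the best term of the first group exceeds the best term of the second group by
\[
G_x(\theta):=\theta\Delta_\theta d_n(\theta)-\xi_x.
\]
The variable $\xi_x$ is independent of $\Omega_0\cap\Omega_1,$ and $\E\abs{\xi_x}\le4/(\rho k).$ So $\abs{\xi_x}\le200/(\rho k)$ with probability at least $1/2.$ In this case $G_x$ strictly alternates in sign along the $2^n+1$ points. Between each two consecutive points there is then a zero of $G_x$ that is a limit of points where $G_x>0.$ The second group contains an optimal action at this zero and contains none where $G_x>0.$ Hence this zero is irregular.

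Almost surely the numbers $\xi_x$ are distinct, so that different functions $G_x$ have no common zeros. Therefore
\[
\E N(0,\beta)\ge\frac1{64}\cdot\frac12\cdot\frac12\cdot\frac m2\cdot2^n=2^{n-9}m.
\]
By the choice of $n,$ we have $2^n\ge2^{-11}\sqrt M$ in case (a) and $2^n\ge2^{-20}M$ in case (b).
\end{proof}

The following corollary shows that Theorem~\ref{free} is sharp up to its logarithmic factor.

\begin{cor}\label{dob}
Under the assumptions of Theorem~\ref{lower}, there is an MDP with $m$ states, at most $k$ actions per state, $\rho$-diffuse rewards, and Dobrushin coefficient at most $\beta,$ such that $\E N(0,1)\ge cm\sqrt{\rho kH}.$ Its range is at most $H.$
\end{cor}
\begin{proof}
Take the MDP from Theorem~\ref{lower}(a), with value function $V_\theta.$ Modify each action so that it moves to $o^-$ with probability $1-\beta$ and otherwise moves as before. Then $\gamma\le\beta,$ and the range is at most $H$ by Lemma~\ref{classes}(a). Substitution into \eqref{oe} shows that the new value at a state $x$ and a discount factor $\theta$ is
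\[
V_{\beta\theta}(x)+\frac{\theta(1-\beta)}{1-\theta}V_{\beta\theta}(o^-),
\]
and that the new sets of optimal actions are $A_x(\beta\theta).$ So the map $\theta\mapsto\beta\theta$ takes the new irregular points in $(0,1)$ onto the old irregular points in $(0,\beta).$
\end{proof}

\begin{rem}
Some assumption on the transition probabilities is necessary for a polynomial bound on the whole interval $(0,1).$ Indeed, apply Theorem~\ref{lower}(a) with $m$ large, $k=2,$ $\rho=1,$ and $M=2^{m/40}.$ Then all rewards are independent and uniform on $[0,1],$ there are at most two actions per state, and $\E N(0,1)\ge cm2^{m/80}.$
\end{rem}

\section{Conclusion}

For random rewards, the seminorm of the value function at one discount factor controls the expected number of irregular points beyond it. In the range of parameters covered by Theorem~\ref{lower}, the largest possible value of $\E N(0,\beta]$ has order $m\sqrt{\rho k/(1-\beta)}$ for MDPs and order $m\rho k/(1-\beta)$ for turn-based stochastic games. We do not know whether the logarithmic factor in Theorem~\ref{free} is necessary. We also do not know the exact order for deterministic MDPs, since our lower bounds use random transitions.

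\appendix
\section{Proof of Lemma~\ref{classes}}\label{ap}

Since the rewards lie in $[0,1],$ we have $0\le(1-\theta)V_\theta(y)\le1$ for all $y\in\X.$

Let us prove (a). By Lemma~\ref{known}(c), $\normo{V_\theta}\le\normo{V_0}/(1-\gamma\theta)\le1/(1-\gamma).$

Let us prove (b). Let $x\ne y.$ Starting at $x,$ use a policy that reaches $y$ at a random time $T$ with mean at most $L,$ and act optimally afterwards. The rewards before time $T$ are nonnegative, and
\[
\theta^TV_\theta(y)\ge V_\theta(y)-T(1-\theta)V_\theta(y)\ge V_\theta(y)-T.
\]
Hence $V_\theta(x)\ge V_\theta(y)-L$ for all $x$ and $y,$ that is, $\normo{V_\theta}\le L.$

Let us prove (c). If $\phi\in D(\theta)$ moves a state $z$ to a state $\tilde z,$ then
\[
V_\theta(z)-V_\theta(\tilde z)=r(z,\phi(z))-(1-\theta)V_\theta(\tilde z)\in[-1,1].
\]
Each state $y$ reachable from $x$ under $\phi$ is reached in at most $m-1$ steps, so $\abs{V_\theta(x)-V_\theta(y)}\le m.$ \qed

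\end{document}
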